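# On the Hardness of Predicting Horn$^{\supset}$ Programs with One Intuitionistic Implication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaintzarain, Hermo and Navarro proved that, under cryptographic assumptions, propositional $Horn^{\supset}$ programs cannot be predicted in polynomial time, even with membership queries. We replace their chain of three reductions by one direct reduction. It applies to boolean circuits as well as formulas, and the programs it produces contain the connective $\supset$ only once.

## 1 Introduction

Conjunctions of propositional $Horn$ clauses can be learned in polynomial time from membership and equivalence queries [2]. For arbitrary boolean formulas, even prediction with membership queries is cryptographically hard [3]. The language $Horn^{\supset}$ [4, 9] adds one feature to $Horn$ clauses: a goal may carry a local program, attached to it by an intuitionistic implication $\supset$. Gaintzarain, Hermo and Navarro [8] showed that this feature makes prediction as hard as it is for boolean formulas.

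Their proof, the only one we know of, has three stages. The first passes from formulas to monotone formulas. It is not written out in [8], and is obtained by inspecting a proof that Dalmau [6] gave for circuits. The second turns a monotone formula into a goal, with one $\supset$ for each disjunction, and is verified by an induction that uses the persistence of goals. The third passes from goals to clauses.

Our aim is to remove the intermediate classes. An ordinary $Horn$ program can evaluate a circuit if it has variables for the values of the gates. We make that program local to one goal. A learner might try to inspect the computation by setting gate variables in a query, so we add outer clauses that make every such query uninformative. The outer clauses do not disturb the computation, because they lie outside the scope of $\supset$.

The ingredients are known. Coding a truth value by two variables and simulating circuits by $Horn$ clauses are classical techniques [11, 1]; a recent variant with consistency constraints is [14, Lemma 3]. Giving fixed answers to ill-formed queries is a standard device [3, 6]. The closest learning result is Dalmau's hardness theorem for existentially quantified $Horn$ formulas [6] (see also [5, Section 9]), where the quantifier hides the auxiliary variables. Translations in the opposite direction, from $Horn^{\supset}$ to circuits, are studied in [7]. Our contribution is the observation that one local program and a few outer clauses suffice for the hiding. The reduction is proved in full. As in [8], the cryptographic hardness of boolean formulas is quoted from [3].

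Sections 2 and 3 fix the definitions. Section 4 contains the one lemma on $Horn^{\supset}$ that we need. Section 5 gives the reduction and its consequences, and Section 6 concludes.

## 2 Learning preliminaries

We work in the model of Angluin and Kharitonov [3]. A *representation class* $\mathcal C$ assigns to each name $u$ a set $K_{\mathcal C}(u)$ of positive examples. Here a name is a formula, a circuit or a program. Its positive examples are its satisfying assignments, written as bit strings. As in the reductions of [8], the parameter $n\ge 1$ is the number of variables of the target.

A *circuit* has inputs $1,\dots,n$, followed by gates $n+1,n+2,\dots$, and one of these nodes is its output. Gate $k$ applies a function $op_k:\{0,1\}^2\to\{0,1\}$ to two nodes $i,j<k$, which are called its *arguments* and may coincide. The classes of boolean formulas and boolean circuits are denoted by $\mathcal C_{BF}$ and $\mathcal C_{BC}$. In either class, a name of length at most $s$ describes a circuit with at most $s$ gates.

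### 2.1 Prediction with membership queries

A predictor receives $n$, a bound $s$ on the length of the target name, and $\epsilon>0$. It may ask for the label of any string, and it may draw labeled examples from an unknown distribution. Finally it receives a fresh unlabeled example from that distribution and guesses its label, with no further queries.

A class is *polynomially predictable with membership queries* if some randomized predictor runs in time polynomial in $s$, $n$ and $1/\epsilon$, and errs with probability at most $\epsilon$ for every target and every distribution.

### 2.2 Reducibility

**Definition 1.** [3] *We write $\mathcal C\le_{pwm}\mathcal C'$ if there are mappings $g,f,h$, which also receive $s$ and $n$, such that the following hold for every name $u$ of length at most $s$ on $n$ variables.*

1. *The name $g(u)$ has length polynomial in $s$ and $n$.*
2. *For every $x\in\{0,1\}^n$, we have $x\in K_{\mathcal C}(u)$ iff $f(x)\in K_{\mathcal C'}(g(u))$.*
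3. *For every string $y$, the value $h(y)$ is $\top$, $\bot$ or a string $x$. In the first case $y\in K_{\mathcal C'}(g(u))$. In the second, $y\notin K_{\mathcal C'}(g(u))$. In the third, $y\in K_{\mathcal C'}(g(u))$ iff $x\in K_{\mathcal C}(u)$.*

*The mappings $f$ and $h$ do not depend on $u$ and are computable in polynomial time.*

Such a reduction turns a polynomial-time predictor for $\mathcal C'$ into one for $\mathcal C$. We pass the examples and the element to predict through $f$, and answer the membership queries through $h$. The predictor then sees exactly what it would see with target $g(u)$ and the image of the distribution under $f$.

## 3 The language $Horn^{\supset}$

We use the propositional language as defined in [8].

### 3.1 The syntax

Over a finite set $\Sigma$ of variables, *goals* $G$ and *clauses* $D$ are generated by

$$G ::= v \mid G_1\wedge G_2 \mid D\supset G \qquad\qquad D ::= v \mid G\to v \mid D_1\wedge D_2$$

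with $v\in\Sigma$. A *program* is a finite set of clauses, identified with their conjunction.

### 3.2 The model semantics

An *interpretation* is a set $I\subseteq\Sigma$, identified with its characteristic string. The forcing relation is classical for variables, $\wedge$ and $\to$, while $\supset$ ranges over all extensions of $I$:

- $I\Vdash v$ iff $v\in I$;
- $I\Vdash\varphi\wedge\psi$ iff $I\Vdash\varphi$ and $I\Vdash\psi$;
- $I\Vdash G\to v$ iff $I\nVdash G$ or $v\in I$;
- $I\Vdash D\supset G$ iff every $J$ with $I\subseteq J\subseteq\Sigma$ and $J\Vdash D$ satisfies $J\Vdash G$.

In the representation class $DHorn^{\supset}$, a program $P$ names the concept $\{I\subseteq\Sigma\mid I\Vdash P\}$.

## 4 Evaluating a circuit with one goal

Let $C$ be a circuit with $n$ inputs and at most $s$ gates, and put $m=s+2n$. We may assume that *$C$ has exactly $m$ nodes, its output is node $m$, and every input has a path to the output.* To arrange this, repeatedly append a new output gate that reads the previous output and an input, and returns the former. There is room for at least $n$ such gates, so every input can be used.

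The signature is

$$\Sigma=\{b\}\cup\{p_k^0,\,p_k^1\mid 1\le k\le m\},$$

where $p_k^\alpha$ is read as "node $k$ has value $\alpha$". It depends only on $s$ and $n$. An assignment $x\in\{0,1\}^n$ is coded by

$$I_x=\{p_1^{x_1},\dots,p_n^{x_n}\}.$$

**Definition 2.** *The $Horn$ program $H$ lists the truth tables of the gates. For each gate $k$, with arguments $i$ and $j$, it contains the four clauses*

$$(p_i^\alpha\wedge p_j^\beta)\to p_k^{op_k(\alpha,\beta)}\qquad(\alpha,\beta\in\{0,1\}).$$

**Lemma 1.** *Let $I\subseteq I_x$. Then $I\Vdash H\supset p_m^0$ if and only if $I=I_x$ and $C(x)=0$.*

*Proof.* Let $c_k$ be the value of node $k$ on $x$. Call an input $i$ *active* if $p_i^{x_i}\in I$, and call a gate *active* if both its arguments are. We claim that

$$M=\{p_k^{c_k}\mid k\text{ is active}\}$$

is the least extension of $I$ that forces $H$.

Clearly $I\subseteq M$. If $M$ forces the body $p_i^\alpha\wedge p_j^\beta$ of a clause for gate $k$, then $i$ and $j$ are active, $\alpha=c_i$ and $\beta=c_j$. The head is then $p_k^{c_k}\in M$. Thus $M\Vdash H$. Next, if $I\subseteq J$ and $J\Vdash H$, then $p_k^{c_k}\in J$ for every active $k$. This holds for inputs because $I\subseteq J$, and for gates by induction, using the clause $(p_i^{c_i}\wedge p_j^{c_j})\to p_k^{c_k}$. The claim follows.

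Hence $I\Vdash H\supset p_m^0$ iff $p_m^0\in M$, that is, iff $m$ is active and $C(x)=0$. Since every input has a path to $m$, node $m$ is active iff all inputs are, which means $I=I_x$. ∎

## 5 Boolean circuits are pwm-reducible to $Horn^{\supset}$ programs

It remains to deal with interpretations that are not contained in any $I_x$. Ordinary $Horn$ clauses are enough for this.

**Theorem 1.** *$\mathcal C_{BF}\le_{pwm}DHorn^{\supset}$ and $\mathcal C_{BC}\le_{pwm}DHorn^{\supset}$, by a reduction whose programs contain one occurrence of $\supset$.*

*Proof.* Given a formula or circuit $C$, take $\Sigma$ and $H$ as in Section 4 and let

$$N=\{(p_i^0\wedge p_i^1)\to b\mid 1\le i\le n\}\ \cup\ \{p_k^\alpha\to b\mid n<k\le m,\ \alpha\in\{0,1\}\},$$

$$P=N\cup\{(H\supset p_m^0)\to b\}.$$

Put $g(C)=P$ and $f(x)=I_x$. The program $P$ has $O(s+n)$ symbols, which gives condition (1) of Definition 1.

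If $b\notin I$, then $I$ forces $N$ exactly when it contains no gate variable and no pair $p_i^0,p_i^1$, that is, when $I\subseteq I_x$ for some $x$. For such an $I$ we have $I\Vdash P$ iff $I\nVdash H\supset p_m^0$. So every interpretation falls under exactly one row of the following table, which defines $h$.

| Interpretation $I$ | Is $P$ forced? | Reason | $h(I)$ |
|---|---|---|---|
| $b\in I$ | yes | every clause of $P$ has head $b$ | $\top$ |
| $b\notin I$, and $I$ is contained in no $I_x$ | no | $I\nVdash N$ | $\bot$ |
| $I\subsetneq I_x$ for some $x$ | yes | Lemma 1 | $\top$ |
| $I=I_x$ | iff $C(x)=1$ | Lemma 1 | $x$ |

Strings that do not code a $\Sigma$-interpretation are sent to $\bot$. The table proves condition (3), and its last row proves condition (2). Both $f$ and $h$ are computed by scanning their argument, with knowledge of $s$ and $n$ only. ∎

*Example 1.* Let $C$ be a single exclusive-or gate on two inputs. We omit the padding, so $m=3$. The interpretation $I=\{p_1^1,p_2^0\}$ forces $N$. Its extension $J=\{p_1^1,p_2^0,p_3^1\}$ forces $H$ but not $p_3^0$, so $I\Vdash P$. It does not matter that $J$ violates $N$, since $N$ is evaluated only at $I$.

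We now apply the hardness theorem for formulas.

**Theorem 2.** [3] *Suppose that at least one of these problems is intractable: deciding quadratic residuosity modulo a composite, inverting RSA, factoring Blum integers. Then $\mathcal C_{BF}$ is not polynomially predictable with membership queries.*

Theorems 1 and 2 give the main result of [8].

**Corollary 1.** *Under the hypothesis of Theorem 2, conjunctions of propositional $Horn^{\supset}$ clauses are not polynomially predictable with membership queries. This holds even for programs with one occurrence of $\supset$.*

Because the reduction accepts circuits, a generic assumption also suffices. The additional argument is the standard one from [13, 10].

**Corollary 2.** *The conclusion of Corollary 1 holds if one-way functions exist.*

*Proof.* By [12, 10], the assumption yields a polynomial-time computable family $F_\kappa:\{0,1\}^n\to\{0,1\}$, with $\kappa\in\{0,1\}^n$, that is pseudorandom. This means that no probabilistic polynomial-time oracle algorithm distinguishes $F_\kappa$, for uniform $\kappa$, from a uniformly random function with non-negligible advantage. Each $F_\kappa$ has a circuit of length at most some polynomial $s(n)$.

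Suppose that $\mathcal C_{BC}$ has a polynomial-time predictor. Run it, within its time bound, with $s=s(n)$, $\epsilon=1/4$ and the uniform distribution, and check its guess with the oracle. On $F_\kappa$ it is right with probability at least $3/4$. On a random function it is right with probability at most $1/2+\mathrm{poly}(n)/2^n$, since it has seen only polynomially many values. This contradicts pseudorandomness. So $\mathcal C_{BC}$ has no such predictor, and Theorem 1 applies. ∎

*Remark 1.* The hard instances in [8] are single clauses $G\to b$. Ours take this form at the cost of a second $\supset$, because $P$ is equivalent to $(P\supset b)\to b$. Both are forced when $b\in I$, so let $b\notin I$. If $I\Vdash P$, then $I$ itself witnesses $I\nVdash P\supset b$. If $I\nVdash P$, then $I$ forces the body of some clause of $P$. That body is a conjunction of variables or a $\supset$-formula, so every extension of $I$ forces it too. Every extension that forces $P$ therefore contains $b$, and $I\Vdash P\supset b$.

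## 6 Conclusions

The hardness theorem for $Horn^{\supset}$ follows from computing one least model of an ordinary $Horn$ program and checking four cases. The proof of Corollary 1 needs no monotone formulas, no nested implications and no persistence lemma. It also shows that one occurrence of $\supset$ is enough for hardness, whereas programs with none are learnable [2].

The authors of [8] ask whether $Horn^{\supset}$ programs are pwm-equivalent to boolean formulas. We do not settle this question. By Theorem 1 and the transitivity of $\le_{pwm}$ [3], a positive answer would imply $\mathcal C_{BC}\le_{pwm}\mathcal C_{BF}$.
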